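# ON THE LINEAR CONVERGENCE OF THE GENERALIZED ALTERNATING DIRECTION METHOD OF MULTIPLIERS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Yin proved that the generalized alternating direction method of multipliers for $\min f(x)+g(y)$ subject to $Ax+By=b$ converges globally at a linear rate in four scenarios. In each of them a KKT point exists, $f$ is strongly convex with Lipschitz gradient, and further rank or regularity conditions hold. This paper gives a short, self-contained proof of their theorem, with the same error measure and the same range of parameters. The decrease of the error in one iteration is bounded below by a fixed positive semidefinite quadratic form, so a linear rate follows once the error is seen to vanish on the kernel of that form. This reduces the theorem to one homogeneous linear system, which can be solved by inspection in all four scenarios. The proof needs no error-bound lemma, no prior convergence theorem, and no boundedness assumption on the iterates.

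**Key words.** alternating direction method of multipliers, ADMM, linear convergence, strong convexity, quadratic forms

## 1. Introduction.

The alternating direction method of multipliers (ADM) is a standard tool for problems of the form

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t. } Ax+By=b, \tag{1.1}$$

where $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$, and $f,g$ are closed proper convex functions. A basic result on its speed is the linear convergence theorem of Deng and Yin [1, Theorems 3.4 and 3.5]. The goal of this paper is a simpler proof of that theorem, whose hypotheses are recalled in Section 1.2.

### 1.1. Background.

The ADM goes back to [2, 3]. Write

$$\mathcal L(x,y,\lambda)=f(x)+g(y)-\lambda^T(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2 .$$

The version studied in [1] has a penalty $\beta>0$, a step size $\gamma>0$, and symmetric matrices $P,Q$ with $Q\succeq0$ and $\hat P:=P+\beta A^TA\succeq0$. The matrix $P$ itself may be indefinite.

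**Algorithm 1: Generalized ADM.** From any $(x^0,y^0,\lambda^0)$, for $k=0,1,\dots$, take

$$\begin{aligned}
y^{k+1}&\in\arg\min_y\ \mathcal L(x^k,y,\lambda^k)+\tfrac12\|y-y^k\|_Q^2,\\
x^{k+1}&\in\arg\min_x\ \mathcal L(x,y^{k+1},\lambda^k)+\tfrac12\|x-x^k\|_P^2,\\
\lambda^{k+1}&=\lambda^k-\gamma\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned}$$

Work [1] first proves a descent inequality. It then shows convergence by a subsequence argument, assuming bounded iterates. Next it proves three lemmas that bound the errors in $y$ and $\lambda$, with a separate reduction for rank-deficient $[A,B]$. Finally it combines these bounds scenario by scenario for $\gamma=1$, and adapts the argument to $\gamma\ne1$.

Other proofs follow two main routes. The first concerns the classic method ($P=Q=0$, $\gamma=1$) and its relaxed variant, whose relaxation parameter is different from $\gamma$. Rates for these come from Douglas–Rachford splitting [6, 7, 8] or from semidefinite programming certificates [9, 10]. Some of these proofs are short and sharp, but they do not cover Algorithm 1 in general.

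The second route passes through an error bound for the KKT system. Work [11] treats $P,Q\succeq0$ in this way, with a different error measure, and work [12] allows indefinite proximal terms. Work [13] gives a simple derivation of local rates from metric subregularity. On this route the error bound remains to be verified for the problem at hand, as work [14] does, one set of hypotheses at a time, for the Chambolle–Pock method. To our knowledge, [1] contains the only earlier proof of the theorem in its full generality.

Several ingredients below are not new. The descent inequality is essentially that of [1], which builds on [5], and we derive it again in a shorter form. The comparison of consecutive subgradients that yields the golden ratio is classical [4]. Strong convexity and cocoercivity are used side by side in [8], and the description of $f$ and $g$ by quadratic inequalities underlies [9, 10]. Examining the set where the dissipation vanishes is the idea behind LaSalle's invariance principle [15]. Our contribution is to replace everything that follows the descent inequality in [1] by a single inclusion between the kernels of two quadratic forms.

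### 1.2. Summary of results.

Let $u^k=(x^k,y^k,\lambda^k)$ and $r^k=Ax^k+By^k-b$, and let $u^*$ be the KKT point specified in Section 1.4. The error is measured by

$$V_k:=\|u^k-u^*\|_G^2+\theta\beta\|r^k\|^2,\qquad G:=\operatorname{diag}\big(\hat P,\ Q,\ \tfrac1{\beta\gamma}I\big).$$

We prove that, in every scenario of Table 1.1 and for either case of Table 1.2, there is $\delta>0$ such that

$$V_k\ge(1+\delta)V_{k+1}\qquad\text{for all }k\ge k_0. \tag{1.2}$$

**Table 1.1.** *The scenarios of* [1].

| scenario | strongly convex | Lipschitz | $A$ | $B$ |
|---|---|---|---|---|
| 1 | $f$ | $\nabla f$ | full row rank | full column rank if $Q\neq0$ |
| 2 | $f,g$ | $\nabla f$ | full row rank | – |
| 3 | $f$ | $\nabla f,\nabla g$ | – | full column rank |
| 4 | $f,g$ | $\nabla f,\nabla g$ | – | – |

**Table 1.2.** *Admissible parameters.*

| case | condition | weight $\theta$ | $k_0$ |
|---|---|---|---|
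| (a) | $(2-\gamma)P\succ(\gamma-1)\beta A^TA$ | $\theta=0$ | 0 |
| (b) | $P=0$ and $0<\gamma<\frac{1+\sqrt5}2$ | $(\gamma-1)^2<\theta<2-\gamma$, or $\theta=0$ if $\gamma=1$ | 1 |

The bound on $\gamma$ in case (b) says exactly that the interval for $\theta$ is nonempty. Theorem 3.4 of [1] is (1.2) with $\gamma=1$ and $\theta=0$. Theorem 3.5 of [1] is (1.2) with $\gamma\neq1$, where $\theta=1/\rho$ in its notation when $P=0$.

Work [1] considers $Q=0$ and $Q\succ0$, whereas we allow any $Q\succeq0$. In case (b), both proofs use the preceding iteration and so start at $k=1$. Remark 1 treats $k=0$.

### 1.3. Notation.

We write $\|z\|_M^2=z^TMz$ for symmetric $M$, and $\mathcal R$ for the range of $[A,B]$. For $\varphi\in\{f,g\}$, let $\nu_\varphi\ge0$ be a modulus of strong convexity. Let $\ell_\varphi=1/L_\varphi$ if $\nabla\varphi$ is Lipschitz with constant $L_\varphi>0$. Either constant is set to $0$ when the property is not assumed. For $s_i\in\partial\varphi(z_i)$,

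$$\langle s_1-s_2,\,z_1-z_2\rangle\ \ge\ \max\big\{\nu_\varphi\|z_1-z_2\|^2,\ \ell_\varphi\|s_1-s_2\|^2\big\}. \tag{1.3}$$

These are the textbook inequalities of strong monotonicity and cocoercivity [16, Section 2.1]. To recall the second one, note that $z_1$ minimizes $\psi=\varphi-\langle s_1,\cdot\rangle$, so

$$\psi(z_1)\le\psi\big(z_2-\ell_\varphi(s_2-s_1)\big)\le\psi(z_2)-\tfrac{\ell_\varphi}2\|s_2-s_1\|^2.$$

Exchanging the indices and adding gives the claim.

### 1.4. Assumptions.

**Assumption 1.** *The subproblems of Algorithm 1 have solutions, and there is a KKT point $u^*=(x^*,y^*,\lambda^*)$:*

$$A^T\lambda^*\in\partial f(x^*),\qquad B^T\lambda^*\in\partial g(y^*),\qquad Ax^*+By^*=b .$$

**Assumption 2.** *We have $\hat P\succeq0$ and $Q\succeq0$, and one of the cases of Table 1.2 holds.*

Adding a vector of $\mathcal R^\perp$ to $\lambda^*$ preserves the KKT conditions. We may therefore fix $u^*$ to be any KKT point with $\lambda^0-\lambda^*\in\mathcal R$. Since $r^k\in\mathcal R$, it follows that $\lambda^k-\lambda^*\in\mathcal R$ for all $k$. The limit point used in [1] is one such choice.

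### 1.5. Organization.

Section 2 derives the descent inequality. Section 3.1 completes the proof of (1.2), and the rest of Section 3 records its consequences. Section 4 concludes.

## 2. Global descent.

We normalize the problem so that

$$\beta=1,\qquad u^*=0,\qquad b=0 .$$

To do so, first divide $f,g,P,Q,\lambda$ by $\beta$, which divides every $V_k$ by $\beta$. Then subtract $\langle A^T\lambda^*,\cdot\rangle$ from $f$ and $\langle B^T\lambda^*,\cdot\rangle$ from $g$, and move the origin to $u^*$. The algorithm and the hypotheses keep their form. Now $0\in\partial f(0)$, $0\in\partial g(0)$ and $\lambda^k\in\mathcal R$.

Write $u,u^+$ for $u^k,u^{k+1}$, write $r,r^+$ for their residuals, and put $\Delta u=u-u^+$. Thus $\Delta\lambda=\gamma r^+$. Define

$$\mu:=\lambda-r^+-A\Delta x,\qquad s:=A^T\mu+\hat P\Delta x,\qquad t:=B^T\mu+Q\Delta y. \tag{2.1}$$

Since $\mu=\lambda-Ax-By^+$ and $s=A^T(\lambda-r^+)+P\Delta x$, the optimality conditions of the two subproblems are $s\in\partial f(x^+)$ and $t\in\partial g(y^+)$.

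**Lemma 2.1.** *Every iteration satisfies*

$$\|u\|_G^2-\|u^+\|_G^2=2\langle s,x^+\rangle+2\langle t,y^+\rangle+\|\Delta y\|_Q^2+h, \tag{2.2}$$

*where $h:=\|\Delta x\|_{\hat P}^2+2\langle A\Delta x,r^+\rangle+(2-\gamma)\|r^+\|^2$.*

*Proof.* The left side equals $2\langle u^+,G\Delta u\rangle+\|\Delta u\|_G^2$. By (2.1), $G\Delta u=(s-A^T\mu,\ t-B^T\mu,\ r^+)$, so

$$\langle u^+,G\Delta u\rangle=\langle s,x^+\rangle+\langle t,y^+\rangle+\langle\lambda^+-\mu,\,r^+\rangle .$$

Now substitute $\lambda^+-\mu=A\Delta x+(1-\gamma)r^+$ and $\|\Delta u\|_G^2=\|\Delta x\|_{\hat P}^2+\|\Delta y\|_Q^2+\gamma\|r^+\|^2$. □

**Lemma 2.2.** *Under Assumptions 1 and 2, there is $\eta>0$ such that, for all $k\ge k_0$,*

$$V_k-V_{k+1}\ \ge\ D:=\eta\|\Delta u\|_G^2+\nu_f\|x^+\|^2+\nu_g\|y^+\|^2+\ell_f\|s\|^2+\ell_g\|t\|^2. \tag{2.3}$$

*Proof.* By (1.3), $2\langle s,x^+\rangle\ge\nu_f\|x^+\|^2+\ell_f\|s\|^2$, and likewise for $g$. In view of (2.2), it remains to find $\eta\in(0,1]$ with

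$$h+\theta\|r\|^2-\theta\|r^+\|^2\ \ge\ \eta\big(\|\Delta x\|_{\hat P}^2+\gamma\|r^+\|^2\big). \tag{2.4}$$

In case (a), $\theta=0$ and the condition reads $(2-\gamma)\hat P\succ A^TA$. This forces $\gamma<2$ and $\hat P\succ0$. By the Schur complement test, $h$ is positive definite in $(\Delta x,r^+)$, which gives (2.4).

In case (b), put $a=A\Delta x$, so that $\|\Delta x\|_{\hat P}=\|a\|$. The current and preceding iterations give $A^T(\lambda-r^+)\in\partial f(x^+)$ and $A^T(\lambda+(\gamma-1)r)\in\partial f(x)$. By monotonicity, $\langle a,r^+\rangle\ge(1-\gamma)\langle a,r\rangle$. The left side of (2.4) is therefore at least

$$\|a\|^2+2(1-\gamma)\langle a,r\rangle+\theta\|r\|^2+(2-\gamma-\theta)\|r^+\|^2\ \ge\ \Big(1-\frac{(\gamma-1)^2}{\theta}\Big)\|a\|^2+(2-\gamma-\theta)\|r^+\|^2,$$

where $0/0$ is read as $0$. Both coefficients on the right are positive. □

## 3. Global linear convergence.

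### 3.1. Linear convergence in the $G$-seminorm.

To obtain (1.2) we need $D\ge\delta V_{k+1}$. Both sides are quadratic forms in $(u,u^+)$ that involve $f$ and $g$ only through four constants. The following standard fact therefore applies.

**Lemma 3.1.** *Let $D$ and $W$ be positive semidefinite quadratic forms on a finite-dimensional space. If $W$ vanishes wherever $D$ does, then $D\ge\delta W$ for some $\delta>0$.*

*Proof.* Neither form changes when an element of $\ker D$ is added to its argument. On a complement of $\ker D$, the form $D$ is positive definite, so $W/D$ is bounded on the unit sphere there. □

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. Suppose that every solution $u=(x,y,\lambda)$ of the linear system*

$$Ax+By=0,\quad \nu_fx=0,\quad \nu_gy=0,\quad \ell_fA^T\lambda=0,\quad \ell_gB^T\lambda=0,\quad \lambda\in\mathcal R \tag{3.1}$$

*satisfies $Gu=0$. Then (1.2) holds, with $\delta>0$ depending only on $A,B,P,Q,\beta,\gamma,\theta,\nu_f,\nu_g,\ell_f,\ell_g$.*

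*Proof.* Let $Z$ be the vector space of all pairs $(u,u^+)$ with $\lambda\in\mathcal R$ and $\lambda^+=\lambda-\gamma r^+$, where $r^+=Ax^++By^+$. It contains every pair of consecutive iterates. On all of $Z$, define $\mu,s,t$ by the linear formulas (2.1). Then $D$ and $W:=\|u^+\|_G^2+\theta\|r^+\|^2$ are positive semidefinite quadratic forms on $Z$.

Suppose that $D=0$ at a point of $Z$. Then $G\Delta u=0$, that is, $\hat P\Delta x=0$, $Q\Delta y=0$ and $r^+=0$. Also $A\Delta x=0$, because $\hat P\succ0$ or $\hat P=A^TA$. So (2.1) becomes

$$\mu=\lambda^+,\qquad s=A^T\lambda^+,\qquad t=B^T\lambda^+.$$

The vanishing of the other four terms of $D$ now says that $u^+$ solves (3.1). Hence $Gu^+=0$, and $W=0$.

By Lemma 3.1, $D\ge\delta W$ on $Z$. At consecutive iterates $W=V_{k+1}$, so Lemma 2.2 gives (1.2). □

**Corollary 3.3 (the theorem of Deng and Yin).** *Under Assumptions 1 and 2, (1.2) holds in every scenario of Table 1.1.*

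*Proof.* Let $u$ solve (3.1). Since $\nu_f,\ell_f>0$, we have $x=0$, $By=0$ and $A^T\lambda=0$. In every scenario, $\nu_g>0$, or $B$ has full column rank, or $Q=0$; hence $Qy=0$. In every scenario, $A$ has full row rank or $\ell_g>0$. Either way $\lambda\in\mathcal R^\perp$, hence $\lambda=0$. Thus $Gu=0$. □

This completes the proof of the main result. The following remarks concern its scope.

**Remark 1 (the first iteration in case (b)).** Assume a scenario of Table 1.1, with $P=0$ and $k=0$.

If $\gamma=1$ and $\theta=0$, then $h=\|Ax+By^+\|^2$, so all four terms on the right of (2.2) are nonnegative. Suppose that they all vanish. Then $x^+=0$, $s=A^T\lambda^+=0$, $t=B^T\lambda$ and $r^+=By^+=-Ax$. Hence

$$\|r^+\|^2=\langle\lambda-\lambda^+,r^+\rangle=\langle t,y^+\rangle+\langle s,x\rangle=0.$$

It follows that $G\Delta u=0$ and, by (1.3), that $D=0$. So $V_1=0$. Thus either $V_1<V_0$ or $V_1=0$, and (1.2) holds at $k=0$ as well, after $\delta$ is decreased by an amount that may depend on $u^0$.

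If $\gamma<1$, choose $\theta\in((1-\gamma)^2,1-\gamma)$. Then $h-\theta\|r^+\|^2=\|a+r^+\|^2+(1-\gamma-\theta)\|r^+\|^2$ is positive definite in $(a,r^+)$. So (2.4), and with it (1.2), holds from $k=0$.

If $\gamma>1$, then (1.2) can be false at $k=0$. Take $A=B=\beta=1$, $b=0$, $Q=0$, $f=\varepsilon x^2/2$, and let $g$ be the indicator function of $\{0\}$. From $u^0=(0,0,1+\varepsilon)$ we get $u^1=(1,0,1+\varepsilon-\gamma)$. Then $V_1-V_0=\theta+\gamma-1-2\varepsilon$, which is positive for small $\varepsilon$.

**Remark 2 (weaker hypotheses).** The proof of Corollary 3.3 shows that the rank condition on $B$ in scenario 3 is unnecessary when $Q=0$. Theorem 3.2 also covers situations in which $f$ is not strongly convex. For example, it applies when $P=0$, $g$ is strongly convex, $\nabla f$ is Lipschitz, and $A$ has full row rank. For the classic method, mixed hypotheses of this kind appear in [8].

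The constants in (1.3) are used only between an iterate and $u^*$, and the proof of (1.3) then stays in a bounded set if the iterates do. For bounded iterates, it thus suffices that the strong convexity and Lipschitz hypotheses hold on every bounded set.

**Remark 3 (two hypotheses that are needed).** The introduction of [1] suggests that strict convexity can replace the strong convexity in its table of scenarios. This is not so. With $A=-B=\beta=\gamma=1$, $b=0$, $g=0$ and $P=Q=0$, the iteration gives $x^{k+1}+f'(x^{k+1})=x^k$. This converges only sublinearly if $f=x^4$ near $0$.

In scenario 1, some condition on $B$ is also needed when $Q$ is singular and nonzero. With $A=1$, $B=(1,0)$, $b=0$, $f=x^2/2$, $g=y_2^4$ and $Q=\operatorname{diag}(0,1)$, the coordinate $y_2$ follows the same sublinear recursion.

### 3.2. Explicit values of the rate.

The best constant in Lemma 3.1 is a generalized eigenvalue of the pair $(D,W)$, so a valid $\delta$ can be computed from the data listed in Theorem 3.2.

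A closed form is immediate in scenarios 1 and 2 when $P=Q=0$, $\gamma=1$ and $\theta=0$. Let $\sigma=\lambda_{\min}(AA^T)$. Here $s=A^T\lambda^+$ and $h\ge0$, so (1.3) and (2.2) give

$$V_{k+1}\le\|A\|^2\|x^+\|^2+\frac{\|s\|^2}{\sigma}\le\Big(\frac{\|A\|^2}{\nu_f}+\frac{L_f}{\sigma}\Big)\langle s,x^+\rangle,\qquad 2\langle s,x^+\rangle\le V_k-V_{k+1}.$$

Undoing the normalization, we obtain

$$\delta=2\Big(\frac{\beta\|A\|^2}{\nu_f}+\frac{L_f}{\beta\sigma}\Big)^{-1}.$$

Since $L_f\ge\nu_f$, this is at least the value in [1, (3.14)]. We claim no novelty for this bound; compare the journal version of [1] and [7]. We do not rederive the closed forms that [1] lists after its theorems for scenarios 3 and 4.

### 3.3. Q-linear and R-linear convergent quantities.

When $\theta=0$, (1.2) is Q-linear convergence of the quantities that $G$ measures. These are $\lambda^k$, together with $x^k$ if $\hat P\succ0$ or $Ax^k$ if $P=0$, and together with $y^k$ if $Q\succ0$. When $\theta>0$, the residual $r^k$ joins this list. The statements in [1] about the individual variables also follow.

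**Corollary 3.4.** *Under the hypotheses of Corollary 3.3, $x^k$, $By^k$ and $\lambda^k$ converge R-linearly to $x^*$, $By^*$ and $\lambda^*$. If $g$ is strongly convex or $B$ has full column rank, then $y^k\to y^*$ R-linearly.*

*Proof.* In the normalized problem, $\|\lambda^k\|^2\le\gamma V_k$. For $k\ge k_0$, (2.3) gives

$$\nu_f\|x^{k+1}\|^2+\nu_g\|y^{k+1}\|^2+\eta\gamma\|r^{k+1}\|^2\le V_k.$$

The sequence $V_k$ decays geometrically, and $By^k=r^k-Ax^k$. □

## 4. Conclusions.

The linear convergence theorem of [1] follows from one identity, one positivity check for each case of Table 1.2, and a comparison of two kernels. The four scenarios enter only at the end, as four ways of ensuring that the solutions of (3.1) lie in the kernel of $G$. The argument uses finite dimensionality in Lemma 3.1, and it does not aim at the optimal rate.
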